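\documentclass[a4paper,USenglish]{lipics-v2021}

\hideLIPIcs
\nolinenumbers

\title{A weighted, logically constrained HORPO}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Equational logic and rewriting}
\keywords{Higher-order term rewriting, constrained rewriting, weighted path order, reduction pairs}

\usepackage{mathtools}

\newcommand{\nf}{{\downarrow_\kappa}}
\newcommand{\arrcalc}{\rightarrow_\kappa}
\newcommand{\arrtype}{\Rightarrow}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\lab}{\mathit{lab}}
\newcommand{\geqmain}{\sqsupseteq}
\newcommand{\grmain}{\sqsupset}
\newcommand{\geqA}{\sqsupseteq_A}
\newcommand{\grA}{\sqsupset_A}
\newcommand{\rpomain}{\mathrel{{\sqsupset}\!{\sqsupset}}}
\newcommand{\rpo}{\mathrel{{\succ}\!\!{\succ}}}
\newcommand{\args}{\mathrm{args}}
\newcommand{\mul}{\mathrm{mul}}
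\newcommand{\symb}[1]{\mathtt{#1}}
\newcommand{\afun}{\symb{f}}
\newcommand{\bfun}{\symb{g}}
\newcommand{\iter}{\symb{iter}}
\newcommand{\rec}{\symb{rec}}
\newcommand{\ack}{\symb{ack}}

\begin{document}

\maketitle

\begin{abstract}
We extend the weighted path order to higher-order terms with logical constraints.  The result is a
reduction pair for Logically Constrained Simply Typed Rewriting Systems (LCSTRSs), and also for
simply typed $\lambda$-terms modulo $\beta\eta$.  It is built on any weakly monotonic algebra that
respects calculation and is weakly simple in the unfiltered arguments.  Kop's weakly monotonic HORPO
and the first-order weighted path order, also with a semantic precedence, are contained in instances
of it.  The extension is strict: we prove termination of a system on which Kop's pair, static
dependency pairs and primitive recursive interpretations all fail.
\end{abstract}

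\section{Introduction}

We take LCSTRSs \cite{guo:kop:24,ghkv:24} as known.  Kop \cite{kop:24} defines a constrained
reduction pair for them: a variant of the higher-order recursive path ordering (HORPO) \cite{jr:99}
that is given by a precedence, an argument filter and an ordering on values.  For first-order terms,
much stronger pairs exist.  The weighted path order (WPO) of Yamada, Kusakari and Sakabe
\cite{yks:15} first compares terms in an algebra, and turns to a path comparison if the decrease is
only weak.  Saito and Hirokawa \cite{sh:26} have recently generalized it further, so that it also
includes the semantic path order.

This paper gives a common extension of these orderings.  The obstacle is that their direct
combination is unsound at higher types (Example~\ref{ex:naive}).  We overcome this with
\emph{budgets}: when a path comparison uses a functional argument, its weight condition must remain
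true if the interpretation of that argument is increased.  Well-foundedness then follows from a
computability relation between terms and elements of the algebra.

Our goal is the following notion.

\begin{definition}[\cite{kop:24}]\label{def:redpair}
A \emph{constrained relation} consists of quadruples $(s,t,\varphi,L)$: two terms of equal type, a
constraint, and a finite set of variables.  A substitution $\gamma$ is \emph{admissible} for
$\varphi,L$ if it respects $\varphi$ and sends the variables in $L$ to ground theory terms.  A
relation $R'$ \emph{covers} a constrained relation $R$ if $(s\gamma)\nf\ R'\ (t\gamma)\nf$ for all
$(s,t,\varphi,L) \in R$ and all admissible $\gamma$.

Two constrained relations form a \emph{constrained reduction pair} if they are covered by relations
$\geq$ and $>$ respectively, where $\geq$ is reflexive, monotonic (closed under contexts) and
includes $\arrcalc$, where $>$ is well-founded, and where ${>^+}$ includes ${\geq} \cdot {>}$ or
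${>} \cdot {\geq}$.  The pair is \emph{strongly monotonic} if $>$ can be chosen monotonic as well.
\end{definition}

We treat two settings.  In the \emph{curried setting}, the terms, contexts and substitutions of this
definition are those of an LCSTRS.  In the \emph{$\lambda$-setting} they may contain abstractions,
and terms are taken modulo $\beta\eta$.

Section~\ref{sec:unconstrained} constructs the covering relations.  Section~\ref{sec:constrained}
defines the constrained relations and proves the main result, Theorem~\ref{thm:main}: if the algebra
respects calculation and is weakly simple in the unfiltered arguments, statuses have bounded length
at each precedence level, and values lie below the other function symbols, then we obtain a
constrained reduction pair in both settings.  Section~\ref{sec:comparison} shows how to recover
Kop's pair, the generalized WPO and plain algebra comparisons, and gives a system that separates our
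pair from Kop's.

\subparagraph*{Related work.}
Earlier ways of adding semantics to HORPO are the monotonic higher-order semantic path ordering
\cite{br:01}, which makes the precedence semantic, and the ordering of Bofill et al.\ \cite{bbrr:13},
which divides the signature into polynomially interpreted symbols and path symbols.  We know of no
earlier higher-order version of WPO.  Several of our components are borrowed.  The algebras are those
of van de Pol \cite{pol:96}; see also \cite{fk:12}.  Semantic precedences are due to Kamin and L\'evy
\cite{kl:80}, and we make them monotonic as in \cite{bfr:00,sh:26}.  Statuses are as in \cite{bjo:02},
bound variables are handled as in the computability path ordering (CPO) \cite{bjr:15}, and adding
fresh arguments before a comparison also occurs in \cite{hsty:26}.  Computability arguments go back
to Tait \cite{tait:67}, and indexed forms of them are familiar from size-based termination
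\cite{bla:04}.  The filter, the treatment of values and the division into two layers follow
\cite{kop:24}.

We do not use the accessible subterms or type orderings of CPO and its variant for normal forms
\cite{bjr:15,nm:25}, and do not claim to subsume those orderings.  In the $\lambda$-setting we prove
weak monotonicity only.  As for WPO, automation requires a class of algebras whose inequalities can
be checked; this is not pursued here.

\subparagraph*{Conventions.}
\begin{itemize}
\item $\iota$ is a sort, $\sigma,\tau$ are types, $\afun,\bfun$ are function symbols, and $v$ is a
  value.
\item A \emph{theory term} is built by application from theory symbols and variables.
\item A \emph{completion} of $s$ is a list of terms $\vec u$ such that $s\ \vec u$ has base type.
\end{itemize}

\section{Unconstrained weighted HORPO}\label{sec:unconstrained}

In this section, terms are simply typed $\lambda$-terms modulo $\beta\eta$.  They include the curried
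terms.  We fix an equivalence on sorts and identify equivalent sorts.  (In \cite{kop:24} all sorts
are identified; one may also keep them all apart.)

For every sort, let a non-empty quasi-ordered set $(A_\iota,\geq)$ be given.  Let
$A_{\sigma \arrtype \tau}$ be the set of weakly monotonic functions from $A_\sigma$ to $A_\tau$,
ordered pointwise.  For each $a \in A_\sigma$ we add a fresh constant $\underline{a} :: \sigma$,
called a \emph{parameter}.  A \emph{head} is a function symbol, a variable or a parameter.  Every
term of base type has a unique form $h\ s_1 \cdots s_m$ with $h$ a head.

We assume given a weakly monotonic \emph{weight} function $w$ from each $A_\iota$ to the ordinals,
and, for every head $h :: \sigma_1 \arrtype \dots \arrtype \sigma_m \arrtype \iota$:
\begin{itemize}
\item an \emph{interpretation} $\sem{h} \in A_{\sigma_1 \arrtype \dots \arrtype \sigma_m \arrtype
  \iota}$;
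\item a weakly monotonic \emph{label} function $\lab_h$ from $A_{\sigma_1} \times \dots \times
  A_{\sigma_m}$ to the ordinals (constant labels amount to a precedence);
\item a \emph{status}: a finite list of subsets of $\{1,\dots,m\}$, called \emph{blocks}.  Their
  union is the \emph{filter} $\pi(h)$, the set of positions that $h$ \emph{regards}.
\end{itemize}
A parameter $\underline{a}$ has interpretation $a$, label $0$ and the empty status.  All other heads
have positive labels.  We require:
\begin{description}
\item[(Simple)] for all $h$, $\vec a$ and $i \in \pi(h)$ there is $\vec c$ with
  $w(\sem{h}(\vec a)) \geq w(a_i(\vec c))$, where $\vec c$ is empty if $\sigma_i$ is a sort;
\item[(Bounded)] for every ordinal, the heads that can take it as a label have statuses of bounded
  length.
\end{description}

Write $\sem{t}_\alpha$ for the usual interpretation of $t$ under a valuation $\alpha$.  It is
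invariant under $\beta\eta$ and weakly monotonic in $\alpha$.  We omit $\alpha$ if it is
$x \mapsto \sem{x}$.  For $s = h\ s_1 \cdots s_m$ of base type, let $w(s) = w(\sem{s})$ and
$\lab(s) = \lab_h(\sem{s_1},\dots,\sem{s_m})$.

Let $M_k(s)$ be the multiset of all $s_i$ with $i$ in the $k$-th block of $h$; it is empty if there is
no such block.  Any pair of relations $(\geqmain,\grmain)$ is extended as follows.
\begin{itemize}
\item $M \geqmain_\mul N$ if $M = \{p_1,\dots,p_n\} \uplus M'$ and $N = \{q_1,\dots,q_n\} \uplus N'$,
  where each $p_i \geqmain q_i$, and for each $q \in N'$ there is $p \in M'$ with $p \grmain q$.  If
  this holds with $M' \neq \emptyset$, then $M \grmain_\mul N$.
\item $s \geqmain_\args t$ if $M_k(s) \geqmain_\mul M_k(t)$ for all $k$.
\item $s \grmain_\args t$ if there is $k$ with $M_k(s) \grmain_\mul M_k(t)$ and
  $M_j(s) \geqmain_\mul M_j(t)$ for all $j < k$.
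\end{itemize}

\subsection{Budgets}

One would like to accept a comparison if the weight decreases strictly, or if it decreases weakly
and a clause of HORPO applies.  This is unsound, even under (Simple).

\begin{example}\label{ex:naive}
Consider the rules
\[
  \afun\ \symb{c} \to \symb{app}\ \bfun\ \symb{c} \qquad\qquad
  \bfun \to \afun \qquad\qquad
  \symb{app}\ \afun\ \symb{c} \to \afun\ \symb{c}.
\]
Interpret them in $\mathbb{N}$ by $\sem{\symb{c}} = 1$, $\sem{\afun}(n) = n$, $\sem{\bfun}(n) = n+1$
and $\sem{\symb{app}}(F,n) = \max(F(0),n)$, with $w$ the identity.  Then (Simple) holds for all
arguments of these symbols.  The second rule decreases strictly at every point.  In the other two,
all base-type subterms have weight $1$, and HORPO orients both if $\afun$ is greatest in the
precedence.  But $\afun\ \symb{c}$ rewrites to itself in three steps.
\end{example}

The third rule preserves the weight only because the function passed to $\symb{app}$ happens to be
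small.  We exclude this by testing all larger functions too.

\begin{definition}
A \emph{budget} for a base-type term $h\ s_1 \cdots s_m$ is a tuple $\vec a$ such that
$a_i \geq \sem{s_i}$ if $i \in \pi(h)$ and $s_i$ has arrow type, and $a_i = \sem{s_i}$ otherwise.
\end{definition}

\subsection{Decrease}

We define $\geqmain$ and $\grmain$ together with some auxiliary notions.  Write $s \geqA t$ if $s,t$
have the same type, $s \geqmain t$ and $\sem{s} \geq \sem{t}$; define $\grA$ likewise.  For base-type
terms, write $s \rhd t$ if $\lab(s) > \lab(t)$, or if $\lab(s) \geq \lab(t)$ and $s \grmain_\args t$.

Let $s = h\ \vec s$ have base type, let $\vec a$ be a budget for $s$, and let $\Gamma$ be a set of
pairs $(u,c)$ with $c \geq \sem{u}$.  The judgment $s \rpomain^\Gamma_{\vec a} t : b$ expresses that
$t$ can be built from $s$ with bound $b$.  It is defined inductively; we omit indices that do not
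change.
\begin{description}
\item[(Rpo-hyp)] $s \rpomain t : b$ if $(t,b) \in \Gamma$.
\item[(Rpo-select)] $s \rpomain t : b$ if $s_i \geqmain t$ for some $i \in \pi(h)$, where $b = a_i$
  if $t$ has arrow type and $b = \sem{t}$ otherwise.
\item[(Rpo-weight)] $s \rpomain t : \sem{t}$ if $t$ has base type and $w(s) > w(t)$.
\item[(Rpo-appl)] $s \rpomain t_0\ t_1 : b_0(b_1)$ if $s \rpomain t_0 : b_0$ and
  $s \rpomain t_1 : b_1$.
\item[(Rpo-abs)] $s \rpomain t : b$ if $t :: \sigma \arrtype \tau$, $b \in A_{\sigma \arrtype \tau}$,
  and $s \rpomain^{\Gamma \cup \{(u,c)\}} t\ u : b(c)$ for all $u :: \sigma$ and $c \geq \sem{u}$.
\item[(Rpo-call)] $s \rpomain g\ \vec t : \sem{g}(\vec b)$ if $g$ is a head, $g\ \vec t$ has base
  type, $s \rhd g\ \vec t$, and $\vec b$ \emph{supports} $g\ \vec t$.  The latter means that
  $s \rpomain t_j : b_j$ for $j \in \pi(g)$, and $b_j = \sem{t_j}$ for $j \notin \pi(g)$.
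\item[(Rpo-weak)] $s \rpomain t : b$ if $s \rpomain t' : b'$ with $t' \geqA t$ and $b \geq b'$.
\end{description}
There are three kinds of \emph{step} from $s = h\ \vec s$ to a term $t = g\ \vec t$ of any sort.  The
first two are \emph{strict}.  Here $\Gamma$ is empty.
\begin{description}
\item[(Gr-weight)] $w(s) > w(t)$.
\item[(Gr-rpo)] For every budget $\vec a$ for $s$ there is $b$ with $s \rpomain_{\vec a} t : b$ and
  $w(\sem{h}(\vec a)) \geq w(b)$.
\item[(Geq-args)] $\lab(s) \geq \lab(t)$ and $s \geqmain_\args t$, and for every budget $\vec a$ for
  $s$ there is $\vec b$ that supports $t$ with $w(\sem{h}(\vec a)) \geq w(\sem{g}(\vec b))$.
\end{description}

\begin{definition}\label{def:order}
$(\geqmain,\grmain)$ is the \emph{greatest} pair of relations, each relating only terms of base types
or terms of the same arrow type, such that:
\begin{itemize}
\item at base types, $s \geqmain t$ iff a finite, possibly empty, sequence of steps leads from $s$ to
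  $t$, and $s \grmain t$ iff some such sequence contains a strict step;
\item at an arrow type, $s \geqmain t$ iff $\sem{s} \geq \sem{t}$ and $s\ \vec u \geqmain t\ \vec u$
  for all completions $\vec u$, and likewise for $\grmain$.
\end{itemize}
\end{definition}

The relations occur only positively in these conditions, so the greatest fixed point exists by the
Knaster--Tarski theorem.  Taking the greatest one allows us to prove Lemma~\ref{lem:monotonic} by
coinduction.

\subsection{Properties}

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item $\geqmain$ is a quasi-ordering that includes $\grmain$, and
  ${\geqmain} \cdot {\grmain} \cdot {\geqmain} \subseteq {\grmain}$.
\item If $s \geqmain t$ at an arrow type, then $s\ u \geqA t\ u$.  The same holds for $\grmain$ and
  $\grA$.
\item If $s \rpomain^\Gamma_{\vec a} t : b$, then $b \geq \sem{t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
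For (1), concatenate sequences of steps at base types, and argue pointwise at arrow types.  Part (2)
is immediate from Definition~\ref{def:order}.  Part (3) follows by induction on the derivation.  For
Rpo-select at an arrow type we have $a_i \geq \sem{s_i} \geq \sem{t}$.  For Rpo-abs, the premise with
$u = \underline{c}$ gives $b(c) \geq \sem{t}(c)$ for every $c$.  The other cases are immediate or use
monotonicity in the algebra.
\end{proof}

\begin{lemma}\label{lem:head}
Let $s = h\ \vec s$ and $t = h\ \vec t$ have base type, with $s_i \geqA t_i$ for all $i$.  Then there
is a Geq-args step from $s$ to $t$.  If also $s_i \grmain t_i$ for some $i \in \pi(h)$, there is a
Gr-rpo step.  This holds for any pair of relations in the role of $(\geqmain,\grmain)$.
\end{lemma}

\begin{proof}
We have $\lab(s) \geq \lab(t)$ by monotonicity of $\lab_h$, and $s \geqmain_\args t$.  Given a budget
$\vec a$, put $b_j = a_j$ at regarded positions of arrow type and $b_j = \sem{t_j}$ elsewhere.  Then
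$\vec b$ supports $t$ by Rpo-select, and $\sem{h}(\vec a) \geq \sem{h}(\vec b)$.  This gives the
Geq-args step.  Under the extra assumption $s \rhd t$, so $s \rpomain t : \sem{h}(\vec b)$ by
Rpo-call.
\end{proof}

\begin{lemma}\label{lem:monotonic}
If $s \geqA t$, then $q[z:=s] \geqA q[z:=t]$ for every term $q$.
\end{lemma}

\begin{proof}
Let $R$ consist of all pairs $(q[z:=s],q[z:=t])$, abbreviated $(q[s],q[t])$.  By renaming, we can
always take $z$ fresh.  All these pairs satisfy $\sem{q[s]} \geq \sem{q[t]}$.  By coinduction, it
suffices to show that they meet the conditions for $\geqmain$ in Definition~\ref{def:order} when
these are read with $({\geqmain} \cup R,\grmain)$.  At arrow types this is clear, since
$(q[s]\ \vec u,\ q[t]\ \vec u) \in R$.

Let $q$ be $\beta$-normal and of base type.  If $q = h\ q_1 \cdots q_m$ with $h \neq z$, then all
$(q_i[s],q_i[t])$ are in $R$, and Lemma~\ref{lem:head} gives a step from $q[s]$ to $q[t]$.

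If $q = z\ q_1 \cdots q_m$, let $q'$ be the $\beta$-normal form of $t\ q_1 \cdots q_m$.  Then
$q'[t] = q[t]$, and
\[
  q[s] = s\ q_1[s] \cdots q_m[s] \ \geqmain\ t\ q_1[s] \cdots q_m[s] = q'[s].
\]
So finitely many steps lead from $q[s]$ to $q'[s]$, and we may continue with $q'$.  This case cannot
recur forever: for the unnormalized term $T = (\lambda x.x)\ t$ we have
$q[z:=T] \to_\beta^+ q'[z:=T]$, and simply typed $\beta$-reduction terminates.  Hence we reach the
previous case.
\end{proof}

We turn to well-foundedness.  Call a term \emph{terminating} if it starts no infinite
$\grmain$-sequence.  By Lemma~\ref{lem:basic}, termination passes from $s$ to $t$ when
$s \geqmain t$, and from $s\ \vec u$ to $s$.  A terminating term has an ordinal \emph{height} with
respect to $\grmain$, which does not increase along $\geqmain$.

We use induction on weights.  \emph{Up to and including Lemma~\ref{lem:ready}, fix an ordinal $\xi$
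such that all base-type terms of weight below $\xi$ terminate.}

\begin{definition}
For $t :: \sigma$ and $a \in A_\sigma$, define $t \Vdash a$ (``$t$ is computable within $a$'') by
induction on $\sigma$.  It holds if $a \geq \sem{t}$, and $t\ \vec u$ terminates for all completions
$\vec u$ and all $\vec c$ such that each $u_j \Vdash c_j$ and $w(a(\vec c)) \leq \xi$.

A base-type term $h\ \vec s$ is \emph{ready} if it has a budget $\vec a$ such that
$w(\sem{h}(\vec a)) \leq \xi$ and $s_i \Vdash a_i$ for all $i \in \pi(h)$.
\end{definition}

\begin{lemma}\label{lem:comp}
\begin{enumerate}
\item If $t \Vdash a$ and $u \Vdash c$, then $t\ u \Vdash a(c)$.
\item If $t' \Vdash b'$, $t' \geqA t$ and $b \geq b'$, then $t \Vdash b$.
\item Let $g\ \vec t$ have base type.  Suppose that $b_j \geq \sem{t_j}$ for all $j$, that
  $t_j \Vdash b_j$ for $j \in \pi(g)$, and that $w(\sem{g}(\vec b)) \leq \xi$.  Then $g\ \vec t$ is
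  ready, and its regarded arguments of base type terminate.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (1) is immediate.  For (2), we have $b \geq b' \geq \sem{t'} \geq \sem{t}$.  If each
$u_j \Vdash c_j$ and $w(b(\vec c)) \leq \xi$, then $w(b'(\vec c)) \leq \xi$.  So $t'\ \vec u$
terminates, and $t'\ \vec u \geqmain t\ \vec u$.

For (3), let $t_j$ be regarded and of base type.  By (Simple), $w(b_j) \leq \xi$.  Hence $t_j$
terminates, and so $t_j \Vdash \sem{t_j}$.  Now take the budget that equals $b_j$ at regarded
positions of arrow type and $\sem{t_j}$ elsewhere.  It is componentwise below $\vec b$, so it shows
that $g\ \vec t$ is ready.
\end{proof}

\begin{lemma}\label{lem:step}
Let $s$ be ready, and suppose that every ready $t$ with $s \rhd t$ terminates.  Then every strict
step from $s$ leads to a terminating term, and every Geq-args step from $s$ leads to a ready term.
\end{lemma}

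\begin{proof}
Let the budget $\vec a$ show that $s = h\ \vec s$ is ready; note that $w(s) \leq \xi$.  We claim: if
$s \rpomain^\Gamma_{\vec a} t : b$ and $u \Vdash c$ for all $(u,c) \in \Gamma$, then $t \Vdash b$.  We
know $b \geq \sem{t}$ from Lemma~\ref{lem:basic}(3), and use induction on the derivation.
\begin{itemize}
\item Rpo-hyp holds by assumption.  Rpo-appl and Rpo-weak follow from Lemma~\ref{lem:comp}(1,2).
\item Rpo-select: at an arrow type, apply Lemma~\ref{lem:comp}(2) to $s_i \Vdash a_i$.  At a base
  type, $s_i$ terminates by Lemma~\ref{lem:comp}(3), and hence so does $t$.
\item Rpo-weight: $w(t) < w(s) \leq \xi$, so $t$ terminates.
\item Rpo-abs: if $u \Vdash c$, then $c \geq \sem{u}$, so the induction hypothesis gives
  $t\ u \Vdash b(c)$.  As this holds for all such $u$ and $c$, we have $t \Vdash b$.
\item Rpo-call: suppose $w(\sem{g}(\vec b)) \leq \xi$.  By the induction hypothesis and
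  Lemma~\ref{lem:comp}(3), $t$ is ready.  Since $s \rhd t$, it terminates.
\end{itemize}
Now consider a step from $s$ to $t$.  For Gr-weight, $w(t) < \xi$.  For Gr-rpo, the budget $\vec a$
and the claim give $t \Vdash b$ with $w(b) \leq \xi$.  In both cases $t$ terminates.  For Geq-args,
the claim shows that Lemma~\ref{lem:comp}(3) applies to $t$.
\end{proof}

\begin{lemma}\label{lem:ready}
Every ready term terminates.
\end{lemma}

\begin{proof}
We use the following observation twice.  Let $S$ be a set of non-terminating terms that satisfy the
hypotheses of Lemma~\ref{lem:step}.  Suppose that $S$ contains every non-terminating ready term that
is one Geq-args step away from a member of $S$.  Then $S$ is empty.  Indeed, a member of $S$ starts a
sequence of steps through non-terminating terms that includes a strict step.  The sequence stays in
$S$ until its first strict step, which then contradicts Lemma~\ref{lem:step}.

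First let $S$ consist of the non-terminating ready terms headed by a parameter.  Such a term $s$ has
label $0$ and no blocks, so $s \rhd t$ never holds.  A Geq-args step from $s$ leads to a term with
label $0$, which is again headed by a parameter.  So $S$ is empty, and by Lemma~\ref{lem:comp}(3) we
have $\underline{c} \Vdash c$ for every $c$.

It follows that \emph{all} regarded arguments $s_i$ of a ready term $h\ \vec s$ terminate.  For if
$\vec a$ is its budget, (Simple) gives $\vec c$ with $w(a_i(\vec c)) \leq \xi$.  As $s_i \Vdash a_i$,
the term $s_i\ \underline{c_1} \cdots \underline{c_k}$ terminates, and hence so does $s_i$.

We may therefore define the \emph{rank} of a ready term $s$ as $(\lab(s),H_1,H_2,\dots)$, where $H_k$
is the multiset of heights of the terms in $M_k(s)$.  Ranks are compared lexicographically, using the
multiset ordering.  They are well-ordered, because by (Bounded) the label determines an index beyond
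which all $H_k$ are empty.  Between ready terms, $\rhd$ lowers the rank and a Geq-args step does not
raise it.  If there were non-terminating ready terms, then those of least rank would form a non-empty
set $S$ as above.
\end{proof}

\begin{theorem}\label{thm:wf}
Under (Simple) and (Bounded), $\grmain$ is well-founded.
\end{theorem}

\begin{proof}
We show by induction on $\xi$ that base-type terms of weight $\xi$ terminate.  The induction
hypothesis is the assumption on $\xi$ made above.  By Lemmas~\ref{lem:comp}(3) and~\ref{lem:ready},
$h \Vdash \sem{h}$ for every head $h$.

Next, if $\delta(x) \Vdash \alpha(x)$ for all $x$, then $t\delta \Vdash \sem{t}_\alpha$.  The
inequality $\sem{t}_\alpha \geq \sem{t\delta}$ holds by monotonicity, and for the rest we use
induction on a representative of $t$.  Variables and constants are clear, and applications follow
from Lemma~\ref{lem:comp}(1).  If $t = \lambda x.t'$ and $u \Vdash c$, the induction hypothesis for
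$\delta[x:=u]$ and $\alpha[x:=c]$ gives $(t\delta)\ u \Vdash \sem{t}_\alpha(c)$, as needed.

Variables are heads, so we may take $\delta(x) = x$ and $\alpha(x) = \sem{x}$.  Thus
$t \Vdash \sem{t}$ for all $t$, which completes the induction on $\xi$.  A term of arrow type
terminates because it does so after applying it to a completion.
\end{proof}

\section{Constrained weighted HORPO}\label{sec:constrained}

The relations above are infinitary.  We now give constrained relations with finite derivations, whose
side conditions are inequalities between interpretations, weights and labels.

\subsection{Ingredients}

Fix the signature and theory of an LCSTRS, and one of the two settings.  The terms and substitutions
of Definition~\ref{def:redpair} contain no parameters, and are well-typed before sorts are
identified.  We use the ingredients of Section~\ref{sec:unconstrained}, with two more requirements:
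\begin{description}
\item[(Calc)] $\sem{\afun\ v_1 \cdots v_n} = \sem{v}$ whenever $\afun\ v_1 \cdots v_n \arrcalc v$;
\item[(Values)] all labels of non-value function symbols exceed all labels of values.
\end{description}

On $\lambda$-terms, calculation acts on $\beta$-normal forms.  It is terminating and confluent, as it
shrinks terms and its redexes do not overlap.  Every step has the form
$q[z:=\afun\ \vec v] \arrcalc q[z:=v]$ with $z$ of base type.  Hence $\arrcalc^*$ is preserved by
application and substitution.

Fix $\varphi$ and $L$.  An \emph{instance} $\theta = (\gamma,\delta)$ consists of an admissible
substitution $\gamma$ and an arbitrary substitution $\delta$ of terms from
Section~\ref{sec:unconstrained}.  Put $t^\theta = ((t\gamma)\nf)\delta$.  We write $\models$ before an
inequality if it holds, for every $\theta$, when each term $t$ in it is replaced by $t^\theta$.  For
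example, $\models \lab_\afun(\vec s) > \lab_\bfun(\vec t)$ means that always
$\lab_\afun(\sem{s_1^\theta},\dots) > \lab_\bfun(\sem{t_1^\theta},\dots)$.

A base-type term $s = h\ s_1 \cdots s_m$ is \emph{inert} if
$s^\theta = h^\theta\ s_1^\theta \cdots s_m^\theta$ for all $\theta$.  This is so if $h$ is a
non-theory function symbol, or if there are no calculation symbols.  In the curried setting it is also
so for every curried $s$ that is not a theory term, since a non-theory symbol in $s$ persists and
prevents a calculation at the root.

\subsection{Relations}

We define three relations by mutual induction, leaving $\varphi$ and $L$ implicit.  Fresh variables
are in particular taken outside $\varphi$ and $L$.  As before, $s \succeq_A t$ means that $s,t$ have
the same type, $s \succeq t$ and $\models \sem{s} \geq \sem{t}$; likewise for $\succ_A$.

Call $s = \afun\ \vec s$ a \emph{caller} if it is inert and $\afun$ is a non-value function symbol.
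For a caller, choose a fresh variable $X_i$ of the type of $s_i$ for each regarded $s_i$ of arrow
type.  We say that $s$ \emph{affords} a base-type term $r$ if
\[
  w(\sem{\afun}(\vec a)) \geq w(\sem{r}_\alpha)
\]
for all instances $\theta$ and all budgets $\vec a$ for $s^\theta$, where $\alpha(X_i) = a_i$ and
$\alpha(x) = \sem{x^\theta}$ for all other $x$.  Without arguments of arrow type, this is just
$\models w(s) \geq w(r)$.

For a caller $s = \afun\ \vec s$ and a finite set $Y$ of variables, the following clauses derive
$s \rpo^Y t : r$.  The term $r$ records where $t$ uses the functional arguments of $s$.
\begin{description}
\item[$\rpo$Var] $t \in Y$ and $r = t$.
\item[$\rpo$Select] $s_i \succeq t$ for some $i \in \pi(\afun)$, with $r = X_i$ if $t$ has arrow type
  and $r = t$ otherwise.
\item[$\rpo$Weight] $t$ has base type, $\models w(s) > w(t)$, and $r = t$.
\item[$\rpo$Th] $t$ is a well-sorted theory term of base type whose variables are in $L$, and $r = t$.
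\item[$\rpo$Appl] $t = t_0\ t_1$ with $t_0$ of the form $h\ \vec u$, both $s \rpo^Y t_j : r_j$, and
  $r = r_0\ r_1$.
\item[$\rpo$Abs] $s \rpo^{Y \cup \{y\}} t\ y : r'$ for a fresh $y$, and $r = \lambda y.r'$.
\item[$\rpo$Call] $t = \bfun\ \vec t$ has base type and $r = \bfun\ \vec r$, where
  \begin{itemize}
  \item $\vec r$ \emph{supports} $t$: we have $s \rpo^Y t_j : r_j$ for $j \in \pi(\bfun)$, and
    $r_j = t_j$ for $j \notin \pi(\bfun)$;
  \item either $\models \lab_\afun(\vec s) > \lab_\bfun(\vec t)$, or
    $\models \lab_\afun(\vec s) \geq \lab_\bfun(\vec t)$ and $s \succ_\args t$.
  \end{itemize}
\end{description}

For $s,t$ of base types, the following clauses derive $s \succeq t$:
\begin{description}
\item[$\succeq$Eq] $s\nf = t\nf$.
\item[$\succeq$Leaf] $\models w(s) \geq w(t)$ and $\models \lab(s) \geq \lab(t)$, and the head of
  every $t^\theta$ has an empty filter.
\item[$\succeq$Mono] $s = x\ \vec s$ is inert, $t = x\ \vec t$, and each $s_i \succeq_A t_i$.
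\item[$\succeq$Args] $s = \afun\ \vec s$ is a caller, $t = \bfun\ \vec t$,
  $\models \lab_\afun(\vec s) \geq \lab_\bfun(\vec t)$ and $s \succeq_\args t$, and $s$ affords
  $\bfun\ \vec r$ for some $\vec r$ that supports $t$ with $Y = \emptyset$.
\item[$\succeq$Greater] $s \succ t$.
\end{description}
The following ones derive $s \succ t$:
\begin{description}
\item[$\succ$Weight] $\models w(s) > w(t)$.
\item[$\succ$Leaf] As $\succeq$Leaf, but with $\models \lab(s) > \lab(t)$.
\item[$\succ$Rpo] $s$ is a caller, $s \rpo^\emptyset t : r$, and $s$ affords $r$.
\end{description}
Finally, for $s,t$ of the same arrow type and $R \in \{\succeq,\succ\}$:
\begin{description}
\item[Ext] $s\ R\ t$ if $\models \sem{s} \geq \sem{t}$ and $(s\ y)\ R\ (t\ y)$ for a fresh $y$.
\end{description}
By Ext and $\succ$Weight, a decrease in the algebra that lowers the weight at every point suffices at
any type, without further conditions on subterms.

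\subsection{Coverage}

\begin{lemma}\label{lem:instances}
Let $\theta$ be an instance.
\begin{enumerate}
\item If $p \arrcalc q$, then $p\delta \geqA q\delta$ for every substitution $\delta$.
\item $\sem{t^\theta} = \sem{t}_\alpha$, where $\alpha(x) = \sem{x^\theta}$.
\item $t_0^\theta\ t_1^\theta \cdots t_n^\theta \geqA (t_0\ t_1 \cdots t_n)^\theta$.
\item Let $y$ be fresh for a finite set $T$ of terms, and let $u$ be a term of its type.  There is an
  instance $\theta'$ with $y^{\theta'} = u$ such that all $t \in T$ satisfy $t^{\theta'} = t^\theta$
  and, if well-typed, $(t\ y)^{\theta'} = t^\theta\ u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If $\afun\ \vec v \arrcalc v$, then $\afun\ \vec v \rpomain v : \sem{v}$ by Rpo-call and (Values).
So $\afun\ \vec v \grA v$ by Gr-rpo and (Calc).  Now apply Lemma~\ref{lem:monotonic}.

(2) By (Calc), calculation preserves interpretations, so this is the usual substitution property.

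(3) We have $(t_0\gamma)\nf \cdots (t_n\gamma)\nf \arrcalc^* ((t_0 \cdots t_n)\gamma)\nf$, and use (1).

(4) Take a variable $y'$ that occurs in no $t\gamma$ with $t \in T$, and put
$\theta' = (\gamma[y:=y'],\delta[y':=u])$.  This works because applying a normal form to a variable
creates no calculation redex.
\end{proof}

\begin{lemma}\label{lem:coverage}
Let $\theta$ be an instance.
\begin{enumerate}
\item If $s \succeq t$ then $s^\theta \geqmain t^\theta$, and if $s \succ t$ then
  $s^\theta \grmain t^\theta$.
\item Let $s \rpo^Y t : r$, and let $\vec a$ be a budget for $s^\theta$.  Let $\alpha(X_i) = a_i$, and
  $\alpha(x) \geq \sem{x^\theta}$ for all $x$ that are free in $t$ or belong to $Y$.  Then
  $s^\theta \rpomain^\Gamma_{\vec a} t^\theta : \sem{r}_\alpha$, where
  $\Gamma = \{(y^\theta,\alpha(y)) \mid y \in Y\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use simultaneous induction on derivations, for all $\theta$, $\vec a$ and $\alpha$ at once.  For a
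caller we have $s^\theta = \afun\ \vec s^{\,\theta}$.

In (2), note that $\sem{t}_\alpha \geq \sem{t^\theta}$ by Lemma~\ref{lem:instances}(2).  By Rpo-weak,
it suffices to derive $s^\theta \rpomain t' : b$ for some $t' \geqA t^\theta$ and
$b \leq \sem{r}_\alpha$.
\begin{itemize}
\item $\rpo$Var and $\rpo$Weight: use Rpo-hyp and Rpo-weight.
\item $\rpo$Select: use the induction hypothesis and Rpo-select.
\item $\rpo$Th: $t^\theta$ is a value, so Rpo-call applies by (Values).
\item $\rpo$Appl: the induction hypothesis and Rpo-appl give
  $s^\theta \rpomain t_0^\theta\ t_1^\theta : \sem{r}_\alpha$.  This suffices by
  Lemma~\ref{lem:instances}(3).
\item $\rpo$Abs: let $u$ and $c \geq \sem{u}$ be given.  Take $\theta'$ from
  Lemma~\ref{lem:instances}(4), with $T$ containing $s$, $t$, the free variables of $t$, and $Y$.  The
  induction hypothesis for $\theta'$ and $\alpha[y:=c]$ gives
  $s^\theta \rpomain^{\Gamma \cup \{(u,c)\}} t^\theta\ u : \sem{r}_\alpha(c)$.  So Rpo-abs applies.
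\item $\rpo$Call: let $t' = \bfun\ \vec t^{\,\theta}$, so $t' \geqA t^\theta$.  The label condition
  and the induction hypothesis give $s^\theta \rhd t'$.  Put $b_j = \sem{r_j}_\alpha$ for
  $j \in \pi(\bfun)$, and $b_j = \sem{t_j^\theta}$ otherwise.  By the induction hypothesis $\vec b$
  supports $t'$, and $\sem{\bfun}(\vec b) \leq \sem{r}_\alpha$.  So Rpo-call applies.
\end{itemize}
For (1), the cases are as follows.
\begin{itemize}
\item $\succeq$Eq gives $s^\theta = t^\theta$.  The cases $\succeq$Greater and $\succ$Weight are
  immediate.
\item $\succeq$Leaf and $\succ$Leaf: let $s^\theta = h\ \vec u$.  The head of $t^\theta$ regards
  nothing, so $s^\theta \geqmain_\args t^\theta$, and $t^\theta$ is supported by the interpretations
  of its arguments.  Every budget satisfies
  $w(\sem{h}(\vec a)) \geq w(s^\theta) \geq w(t^\theta)$.  We obtain a Geq-args step, or, for
  $\succ$Leaf, a Gr-rpo step through Rpo-call.
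\item $\succeq$Mono: $s^\theta = x^\theta\ \vec s^{\,\theta} \geqmain x^\theta\ \vec t^{\,\theta}
  \geqmain t^\theta$.  The first inequality follows from the induction hypothesis and
  Lemma~\ref{lem:monotonic}, one argument at a time.  The second is Lemma~\ref{lem:instances}(3).
\item $\succ$Rpo: for each budget, apply the induction hypothesis with the valuation from the
  definition of ``affords''.  This gives a Gr-rpo step.
\item $\succeq$Args: using that same valuation, define $t'$ and $\vec b$ as for $\rpo$Call.  This
  gives a Geq-args step from $s^\theta$ to $t'$, and $t' \geqmain t^\theta$.
\item Ext: by Lemma~\ref{lem:instances}(4) and the induction hypothesis, $s^\theta\ u$ and
  $t^\theta\ u$ are related for every $u$.  Hence the two terms are related under all completions.
  \qedhere
\end{itemize}
\end{proof}

\begin{theorem}\label{thm:main}
Assume (Simple), (Bounded), (Calc) and (Values).
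\begin{enumerate}
\item In both settings, $(\succeq_A,\succ_A)$ is a constrained reduction pair.  The covering
  relations can be chosen transitive and closed under substitution.
\item In the curried setting, the pair is strongly monotonic if all function symbols and variables
  regard all their arguments.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $s \geq t$ if $s\delta \geqA t\delta$ for all $\delta$, and $s > t$ if $s\delta \grA t\delta$
for all $\delta$.  These relations are closed under substitution, and cover $\succeq_A$ and $\succ_A$
by Lemma~\ref{lem:coverage}.  Transitivity, reflexivity of $\geq$ and
${\geq} \cdot {>} \subseteq {>}$ follow from Lemma~\ref{lem:basic}(1).  Moreover, $>$ is well-founded
by Theorem~\ref{thm:wf}, and $\geq$ includes $\arrcalc$ by Lemma~\ref{lem:instances}(1).

By Lemmas~\ref{lem:basic}(2) and~\ref{lem:monotonic}, $\geq$ is closed under application on either
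side.  For abstraction, let $s \geq t$.  For all $\delta$ and $u$,
\[
  ((\lambda x.s)\delta)\ u = s(\delta[x:=u]) \ \geqA\ t(\delta[x:=u]) = ((\lambda x.t)\delta)\ u.
\]
Letting $u$ range over the parameters shows $\sem{(\lambda x.s)\delta} \geq \sem{(\lambda x.t)\delta}$.
Hence $\lambda x.s \geq \lambda x.t$.

(2) Use $\geqA$ and $\grA$ themselves.  They meet the requirements of Definition~\ref{def:redpair} for
the same reasons.  A curried context has the form $\Box\ \vec u$ or $h\ u_1 \cdots C \cdots u_n$.  So
$\grA$ is monotonic by induction on contexts: use Lemma~\ref{lem:basic}(2) in the first case, and
Lemma~\ref{lem:head}, after adding an arbitrary completion, in the second.
\end{proof}

\section{Comparison with earlier orderings}\label{sec:comparison}

\subsection{Instances}

Let $\succeq_K$, $\succ_K$ and $\rpo_K$ be the relations of \cite[Section 3.2]{kop:24}.  We read them
in line with the proofs there, which corrects three slips in the printed clauses.  The premise of
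Select is $s_i \succeq_K t$.  The premises of Appl are $s \rpo_K t_i$ for all $i$, including $i = 0$.
And $\afun\ s_1 \cdots s_n \rpo_K t$ requires that $\afun$ regards all positions beyond $n$, as it does
in the unconstrained version.

\begin{proposition}\label{prop:kop}
In the curried setting, every pair $(\succeq_K,\succ_K)$ is contained in a pair
$(\succeq_A,\succ_A)$.
\end{proposition}

\begin{proof}
Identify all sorts, and take a one-element carrier with weight $0$.  Then all weak inequalities
between interpretations or weights hold, and callers afford everything.  A value gets the label
$1 + \rho$, where $\rho$ is its height in the given ordering on values.  The non-value symbols get
constant labels above these, through an order-preserving injection of the equivalence classes of the
precedence into the ordinals.  The status of $\afun$ lists the elements of its filter as singletons,
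in increasing order.  Variables get label $1$ and the empty status.  (Bounded) is then the arity
condition of \cite{kop:24}, and the other requirements are clear.

By induction on derivations we show that ${\succeq_K} \subseteq {\succeq}$, that
${\succ_K} \subseteq {\succ}$, and that $s \rpo_K t$ implies $s\ \vec y \rpo^Y t : r$ for some $r$,
for every $Y$ and every completion $\vec y$ of $s$ by variables.  Here $s\ \vec y$ is a caller, since
$s$ is not a theory term.

For the first two claims, first use Ext to add fresh variables $\vec y$ on both sides.  Each satisfies
$y_j \succeq y_j$ by Ext and $\succeq$Eq.  The Theory clauses become Leaf clauses.  The clauses Eq,
Mono, Greater and $\succeq$Args become their namesakes, and $\succ$Args becomes $\succ$Rpo with
$\rpo$Call.  In both Args cases, $\rpo$Select provides the support.  For $\succ$Rpo, the induction
hypothesis derives $t$ from $s\ \vec y$.  All $y_j$ are regarded, so $\rpo$Select and $\rpo$Appl
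derive $t\ \vec y$.

For the third claim, Select, Appl and Th become their namesakes.  For Copy and Lex, use $\rpo$Abs
until $t$ has base type, and then $\rpo$Call.  The new variables are supported by $\rpo$Var.  In Lex,
the regarded arguments up to the deciding position are supported by $\rpo$Select, and lie in
corresponding blocks because the filters agree there.  The remaining regarded arguments are supported
by the induction hypothesis.
\end{proof}

Next, consider a finite first-order signature without theory, and lists $\pi(\afun)$ of argument
positions.  Following \cite{sh:26}, let $\geq_0$ be a quasi-ordering on terms that is closed under
contexts and substitutions.  For $k = 1,2$, let $\geq_k$ be a quasi-ordering and $>_k$ a compatible
well-founded ordering, both closed under substitutions, such that $s \geq_0 t$ implies
$\afun(\dots,s,\dots) \geq_k \afun(\dots,t,\dots)$.  Assume $\afun(\vec s) \geq_1 s_i$ for
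$i \in \pi(\afun)$.  Let $s >_W t$ if $s >_1 t$, or if $s = \afun(\vec s) \geq_1 t$ and
\begin{itemize}
\item $s_i \geq_W t$ for some $i \in \pi(\afun)$; or
\item $t = \bfun(\vec t)$ with $s >_W t_j$ for all $j \in \pi(\bfun)$, and either $s >_2 t$, or
  $s \geq_2 t$ and the lists of regarded arguments decrease lexicographically under $(\geq_W,>_W)$.
\end{itemize}
Define $\geq_W$ in the same way, with a weak lexicographic comparison and with $x \geq_W x$.  This is
the scheme of the generalized WPO, with a partial status.  WPO \cite{yks:15}, without its optional
refinements for variables, is the case where ${\geq_0} = {\geq_1}$ and $>_1$ come from an algebra, and
$(\geq_2,>_2)$ comes from a precedence.

\begin{proposition}\label{prop:wpo}
Every pair $({\geq_0} \cap {\geq_W},\ {\geq_0} \cap {>_W})$ is contained in a pair
$(\succeq_A,\succ_A)$.
\end{proposition}

\begin{proof}
Use the algebra of first-order terms.  Let $w$ be the height in $>_1$, and order the carrier by
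$s \geq t$ iff $s \geq_0 t$ and $w(s) \geq w(t)$.  Let $\lab_\afun(\vec s)$ be $1$ plus the height of
$\afun(\vec s)$ in $>_2$, and turn $\pi(\afun)$ into a list of singleton blocks.  Variables get label
$1$, the empty status and any interpretation.  The assumptions give monotonicity and (Simple).
Valuations are substitutions, so each comparison by $\geq_k$ or $>_k$ yields the corresponding
inequality under $\models$.

By induction, $s \geq_W t$ implies $s \succeq t$, while $s >_W t$ implies $s \succ t$ and, if $s$ is
not a variable, $s \rpo^\emptyset t : t$.  The case $s >_1 t$ uses the two Weight clauses.  The other
strict cases use $\rpo$Select or $\rpo$Call, and $s$ affords $t$ because $s \geq_1 t$.  A weak
lexicographic comparison is either strict or weak in every block, and in the latter case
$\succeq$Args applies.  In all cases $\models w(s) \geq w(t)$, so $s \geq_0 t$ gives
$\models \sem{s} \geq \sem{t}$.
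\end{proof}

Higher-order interpretations \cite{pol:96,fk:12} are recovered by filtering everything away.

\begin{proposition}\label{prop:algebra}
Let an algebra satisfy (Calc), and let each $A_\iota$ carry a well-founded ordering
${>} \subseteq {\geq}$ with ${\geq} \cdot {>} \subseteq {>}$, extended pointwise to arrow types.
There is a pair $(\succeq_A,\succ_A)$ such that $\models \sem{s} > \sem{t}$ implies $s \succ_A t$, and
$\models \sem{s} \geq \sem{t}$ implies $s \succeq_A t$ whenever $s$ is headed by a non-theory function
symbol.
\end{proposition}

\begin{proof}
Let $w$ be the height in $>$, and let all statuses be empty.  Give values label $1$, and the other
function symbols and the variables label $2$.  After Ext, use $\succ$Weight or $\succeq$Leaf.
\end{proof}

\subsection{Separation}

Let $\mathcal{R}$ be the following LCSTRS over the integers, where $F$ is unary and $G$ is binary.
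For each rule, $L$ consists of the variables in its constraint.
\begin{align}
\iter\ F\ i\ x &\to x && [i \leq 0] \label{r1}\\
\iter\ F\ i\ x &\to F\ (\iter\ F\ (i-1)\ x) && [i > 0] \label{r2}\\
\rec\ G\ i\ x &\to x && [i \leq 0] \label{r3}\\
\rec\ G\ i\ x &\to G\ (i-1)\ (\rec\ G\ (i-1)\ x) && [i > 0] \label{r4}\\
\ack\ n\ x &\to \iter\ (\rec\ \ack\ n)\ x\ (x+1) && [n \geq 0 \wedge x \geq 0] \label{r5}
\end{align}
Level $n$ of $\ack$ iterates the composition of all lower levels.  The recursive occurrence of $\ack$
has no arguments; only the behavior of $\rec$ shows that it is called on smaller numbers.

\begin{theorem}\label{thm:separation}
In the curried setting, a strongly monotonic pair $(\succeq_A,\succ_A)$ orients all rules of
$\mathcal{R}$ strictly, and $\mathcal{R}$ terminates.  In contrast:
\begin{enumerate}
\item no pair $(\succeq_K,\succ_K)$ orients all rules, even weakly;
\item the static dependency pairs \cite{ghkv:24} of $\mathcal{R}$ admit an infinite computable chain;
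\item if a map $\mu$ from terms to $\mathbb{N}$ decreases strictly in rule steps and weakly in
  calculation steps, then $n \mapsto \mu(\ack\ n\ n)$ has no primitive recursive bound.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Ingredients.}
Keep the sorts apart.  Let $A_\iota$ consist of the pairs $(N,k)$ of a set $N$ of values of sort
$\iota$ and an ordinal $k \leq \omega$.  Ordered componentwise, this is a complete lattice.  Put
$w(N,k) = k$ and $\sem{v} = (\{v\},0)$.  Calculation symbols act elementwise on the sets and take the
maximum of the weights.  A variable maps $\vec a$ to $(\emptyset,\max_i w(a_i(\vec\bot)))$, where
$\bot$ denotes least elements.  Let $(N,k)^- = (\{j \mid j < n \text{ for some } n \in N\},0)$, and
\begin{align*}
\sem{\iter}(F,c,a) &= \text{the least } b \geq (\mathbb{Z},w(c)) \vee a \text{ with } F(b) \leq b,\\
\sem{\rec}(G,c,a) &= \sem{\iter}(G(c^-),c,a),\\
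\sem{\ack}((N,k),a) &= (\mathbb{Z},\sup\{n+1 \mid n \in N,\ n \geq 0\}) \vee (N,k) \vee a.
\end{align*}
The least $b$ exists because the candidates are closed under meets.  It is monotonic in $F,c,a$
because raising these removes candidates.  Every function symbol and variable gets one block,
containing all its positions.  An integer $n$ has label $1 + \max(n,0)$, booleans and variables have
label $1$, and the other function symbols have label $\omega$.  All four requirements hold.  In
particular, (Simple) for the functional arguments of $\iter$ and $\rec$ follows from $b \geq F(b)$.

\emph{Orientation.}
Rules \eqref{r1} and \eqref{r3} follow by $\rpo$Select, as both interpretations are always at least
$a$.

For \eqref{r4}, we have $i \succ i-1$ by $\succ$Leaf.  So $\rpo$Appl, $\rpo$Select, $\rpo$Th and
$\rpo$Call derive the right-hand side with $r = X_1\ (i-1)\ (\rec\ X_1\ (i-1)\ x)$.  For any $G$ and
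$a$ in the algebra, and any integer $i$, put $b_i = \sem{\rec}(G,\sem{i},a)$.  Since
$\sem{i}^- \geq \sem{i-1}^-$, we have $b_i \geq b_{i-1}$.  Since also $\sem{i}^- \geq \sem{i-1}$,
\[
  b_i \ \geq\ G(\sem{i}^-,b_i) \ \geq\ G(\sem{i-1},b_{i-1}).
\]
As $G$ is arbitrary, this shows both that $r$ is afforded and that the rule decreases weakly in the
algebra.  Rule \eqref{r2} is handled in the same way: $b = \sem{\iter}(F,\sem{i},a)$ does not depend
on $i$, and $b \geq F(b)$.

In \eqref{r5}, both variables are instantiated by values, and the left-hand side denotes
$(\mathbb{Z},n+1)$.  For $b = (\mathbb{Z},n)$ we have $\sem{\ack}(\sem{n}^-,b) = b$, and hence
$\sem{\rec\ \ack\ n}(b) = b$.  So the right-hand side denotes at most $b$, and $\succ$Weight applies.

The pair is strongly monotonic by Theorem~\ref{thm:main}(2).  For a step with a rule $\ell \to r$ we
obtain
$C[\ell\gamma]\nf = (C\nf)[(\ell\gamma)\nf] \grA (C\nf)[(r\gamma)\nf] \geqA C[r\gamma]\nf$.
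Calculation terminates and preserves these normal forms, so $\mathcal{R}$ terminates.

\emph{(1)}
A variable is never $\succeq_K$ a non-theory term.  The right-hand sides of \eqref{r2} and \eqref{r4}
are non-theory terms headed by a variable, so they can only be derived by Appl.  This leads to $F$ and
$G$, which can only be obtained by selecting the first argument.  Hence $\iter$ and $\rec$ regard
position $1$.

Let $\ell = \ack\ n\ x$.  The types of $\ack$ and $\iter$ differ in structure, so \eqref{r5} needs
$\rpo_K$.  Take a smallest derivation of $\ell \rpo_K t$ where $t$ is $\ack$, or has the form
$\rec\ \ack\ \vec u$ or $\iter\ (\rec\ \ack\ n)\ \vec u$.  It cannot end with Select or Th, since $t$
is not a theory term.  If $t = \ack$, no other clause applies either.  Otherwise, Appl and Copy have a
premise of the same form, contradicting minimality, and Lex would have to compare $n$ with a term of
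arrow type.  So there is no such derivation.

\emph{(2)}
By \cite[Definition 6]{ghkv:24}, missing arguments in a call are filled with fresh variables.  Rule
\eqref{r5} thus yields the pair
$\ack^\sharp\ n\ x \Rightarrow \ack^\sharp\ y\ z\ [n \geq 0 \wedge x \geq 0]$.  Instantiating all
variables by the computable term $0$ gives an infinite chain.

\emph{(3)}
For $n,x \geq 0$, the term $\ack\ n\ x$ reduces to the value $E_n(x)$, where $E_0(x) = x+1$ and
$E_{n+1}(x) = (E_n \circ \dots \circ E_0)^x(x+1)$.  These functions are monotonic and satisfy
$E_n(x) > x$, so $E_{n+1}(x) \geq E_n^x(x)$.  They therefore dominate the finite levels of the
fast-growing hierarchy, and $E_n(n)$ has no primitive recursive bound.  In a reduction from
$\ack\ n\ n$, only \eqref{r5} can raise the largest value of an arithmetic subterm, and it does so by
at most one.  Hence $\mu(\ack\ n\ n) \geq E_n(n) - n$.
\end{proof}

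By Proposition~\ref{prop:kop} and Theorem~\ref{thm:separation}, Theorem~\ref{thm:main} strictly
extends the main result of \cite{kop:24}, already for systems without abstractions.

\end{document}
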